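# A Short Proof of a Corrected Throughput–Backlog Tradeoff for Online User-AP Association in Wireless Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Huang, Zhao, Gao, Shao, Qian and Yang (2020) bounds the throughput and backlog of their greedy association scheme, PUARA, without prediction. We give a short proof of a corrected form of that theorem for bounded i.i.d. channels and requests. The proof compares the scheduler directly with an arbitrary competitor, so it needs no optimal stationary policy, compactness of the rate region, or strong duality. It covers every time horizon and every scheduler that attains a fraction $\beta$ of the maximum weight in each slot. The constants are the original ones, but the benchmark and the per-queue slack must be measured after scaling service rates by $\beta$. For $\beta=1$ this gives the original inequalities. For the greedy value $\beta=1/2$ the original statement is false: we give a four-user network that meets its assumptions and violates both conclusions.

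## 1 Introduction

In a wireless caching network, access points (APs) store popular files, and a controller repeatedly decides which AP serves each user. Favoring strong channels raises throughput, while favoring long queues keeps delays short. The drift-plus-penalty method balances the two aims with a parameter $V>0$.

Huang *et al.* [1] apply this method with a greedy association rule. Their Theorem 1 states that, without prediction, the long-run throughput and backlog of the resulting scheme, PUARA, satisfy

$$
\phi_{av}\ \ge\ \beta\phi^{\rm opt}-\frac{\mathcal K}{V},
\qquad
Q_{av}\ \le\ \frac{\mathcal K+V(\phi^{\max}-\phi_\theta)}{\beta\theta}.
\tag{1}
$$

Here $\beta=1/2$ is the greedy approximation ratio, $\phi^{\rm opt}$ is the best throughput of a stable policy, and $\mathcal K$ is a constant. The assumptions are that the randomness is i.i.d. and that some stationary policy, of throughput $\phi_\theta$, serves the demand with slack $\theta>0$.

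The usual proofs of such bounds first describe the optimum by a static convex program. This paper shows that the step can be omitted. It also shows that (1) needs a correction, so we do not prove (1) as printed for $\beta=1/2$. Our contributions are as follows.

- ◇ **A Short Proof:** For bounded i.i.d. inputs, we derive both bounds from one inequality, valid at every finite horizon (Theorem 1). The proof, in Appendix B, quotes no result of network optimization or convex analysis.
- ◇ **The Corrected Statement:** We replace $\beta\phi^{\rm opt}$ by the optimum of the network whose rates are scaled by $\beta$, and require slack in every queue of that network. These are the forms that the argument in [1] actually uses. The constants in (1) are unchanged.
- ◇ **A Counterexample:** With unscaled slack, PUARA can be unstable for every $V$, and its throughput can be an arbitrarily small fraction of $\phi^{\rm opt}$ (Theorem 2).
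- ◇ **Association Rules:** A short argument replaces the matroid analysis of [1]. It gives $\beta=1$ for exact matching and $\beta=1/2$ for greedy matching with the correct link weights. For the weights printed in [1] it gives $\beta=1/(2N)$, where each AP caches $N$ file types (Lemma 1).

Theorem 2 of [1], which concerns prediction, is a separate result and is not treated here.

Section 2 reviews earlier proofs, and Section 3 fixes the model. Section 4 states the association rules and their guarantees. Section 5 gives the counterexample, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Drift-plus-penalty analysis:** The quadratic drift argument goes back to Tassiulas and Ephremides [2], and its penalty version is developed by Neely [3]. The simplest earlier proof of the throughput bound that we know is in [4, Sec. II]. It forms the convex set of achievable one-slot expectations and takes an optimal point of its compact closure. It quotes from [3] that this point gives the optimum of the stochastic problem. It then compares the scheduler with randomized policies whose expectations approach that point.

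The closest argument to ours is that of L. Huang and Neely [5], who treat the more general Markov setting and bound the drift by a dual function. They obtain the inequality they need from a zero-duality-gap theorem, proved by convexification and Carathéodory's theorem.

We keep the standard drift estimate and the standard flow-conservation bound [4, Eq. (23)], and remove the static program together with everything proved about it. Only weak duality is needed, and it can be checked directly against any competitor. This use of weak duality is familiar from dual subgradient methods [6] and online allocation [7], and we do not claim it as a new idea.

**Imperfect scheduling:** It is known that a $\beta$-approximate scheduler supports the $\beta$-scaled capacity region; see Lin and Shroff [8], Georgiadis *et al.* [9], and [3, Ch. 6]. Our corrected statement follows that principle, and the reduced problem comes from [8]. There the input rates are decision variables and can be scaled along with the service rates, whereas in [1] they are fixed.

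The factor $1/2$ for greedy matching is classical [10]. Reddy *et al.* [11] showed that fading can make greedy scheduling unstable, using adversarial channel and arrival patterns. Our counterexample is in the same spirit, but has i.i.d. inputs and also violates the throughput bound.

## 3 System Model and Problem Formulation

### 3.1 Basic System Settings

There are $U$ users, $H$ APs and $F$ file types. AP $h$ caches a fixed set $\mathcal F_h$ of $N$ types. In slot $t$, link $(u,h)$ has rate $C_{uh}(t)\in[0,\mu_{\max}]$, and absent links have rate zero. User $u$ requests an amount $A_{uf}(t)\ge0$ of type $f$, with $\sum_fA_{uf}(t)\le A_{\max}$.

As in [1, App. G], the events $\omega(t)=(C(t),A(t))$ are i.i.d. We write $\lambda=\mathbb E A(t)$. Vectors are indexed by the pairs $(u,f)$ and are compared entrywise.

### 3.2 User-AP Association and Transmission Model

An action associates each user with at most one AP, and each AP with at most $M$ users. It also chooses shares $x_{uhf}\ge0$, which vanish unless $u$ is associated with $h$ and $f\in\mathcal F_h$. The shares and the resulting service rates satisfy

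$$
\sum_{h,f}x_{uhf}\le1,\qquad \sum_{u,f}x_{uhf}\le m,\qquad \mu_{uf}=\sum_hC_{uh}x_{uhf}.
\tag{2}
$$

The value $m=1$ gives the bandwidth constraint [1, Eq. (7)], with idling allowed. Algorithm 2 of [1] instead gives every associated user the full link rate, which corresponds to $m=M$. We allow either value.

Let $\mathcal S(C)$ be the set of feasible rate vectors, and put

$$
\psi(z,C)=\max_{\mu\in\mathcal S(C)}z\cdot\mu .
\tag{3}
$$

This is a continuous function of $(z,C)$.

### 3.3 Queueing Model

The queues start empty and, without prediction, evolve by

$$
Q_{uf}(t+1)=[Q_{uf}(t)-\mu_{uf}(t)]^++A_{uf}(t).
\tag{4}
$$

They are *stable* if $\limsup_{T}\frac1T\sum_{t<T}\sum_{u,f}\mathbb EQ_{uf}(t)<\infty$.

A *policy* is any random sequence $\mu'(t)\in\mathcal S(C(t))$. It may even depend on the future. A *scheduler* is a policy whose action in slot $t$ uses only $\omega(0),\dots,\omega(t)$ and independent randomness. Under a scheduler, $Q(t)$ is independent of $\omega(t)$.

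### 3.4 System Objectives and Problem Formulation

Let $\phi(\mu)=\sum_{u,f}\mu_{uf}$. The *mean rate vectors* of a policy are

$$
r_n=\frac1n\sum_{s<n}\mathbb E\mu'(s),\qquad n\ge1,
$$

and its *throughput* is $\liminf_n\phi(r_n)$. As in [1], throughput counts the offered service.

For $\beta\in(0,1]$, the $\beta$-reduced problem of [1, App. E] is the following optimization over policies:

$$
\mathcal P_\beta:\quad \text{maximize }\ \liminf_n\phi(\beta r_n)\quad\text{subject to stability of the queues served at rates }\beta\mu'(t).
$$

Denote its supremum by $\phi^{\rm opt}_\beta$. The original problem is $\mathcal P_1$, and $\phi^{\rm opt}=\phi_1^{\rm opt}$. Finally, set

$$
\mathcal K=\frac U2\big(\mu_{\max}^2+A_{\max}^2\big),\qquad \phi^{\max}=\mathbb E\,\psi(\mathbf 1,C(0)).
$$

Thus $\phi^{\max}$ is the largest possible mean total rate in one slot. Any larger constant also works below.

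## 4 User-AP Association and Resource Allocation

### 4.1 Algorithm Design

Put $W_{uf}(t)=V+Q_{uf}(t)$. Following [1], we call a scheduler *$\beta$-approximate* if in every slot

$$
W(t)\cdot\mu(t)\ \ge\ \beta\,\psi(W(t),C(t)).
\tag{5}
$$

We consider two link weights:

$$
w_{uh}=C_{uh}\max_{f\in\mathcal F_h}W_{uf},
\qquad
\mathcal M_{uh}=C_{uh}\sum_{f\in\mathcal F_h}W_{uf}.
\tag{6}
$$

The first is the most that the link can contribute to $W\cdot\mu$. The second is the weight used by PUARA. They agree when $N=1$.

> **Algorithm 1: Greedy association (one slot)**
>
> 1. Scan the links in order of decreasing weight, breaking ties arbitrarily.
> 2. Accept a link if its user is free and its AP has fewer than $m$ users.
> 3. Give the full rate of each accepted link to its user's longest queue among the types cached at its AP.

**Lemma 1.** *Let $m\in\{1,M\}$. Condition (5) holds with*

1. *$\beta=1/2$ for Algorithm 1 with weights $w$;*
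2. *$\beta=1/(2N)$ for Algorithm 1 with weights $\mathcal M$;*
3. *$\beta=1$ if steps 1 and 2 are replaced by an association of maximum total $w$-weight with at most $m$ users per AP.*

Appendix A gives the proof.

**Remark 1:** The weights $\mathcal M$ do not give $\beta=1/2$ in general. Take one AP with $M=1$ and $N=3$, and two users with unit link rates. Let their values of $W$ on the cached types be $(11,11,11)$ and $(30,1,1)$. PUARA selects the first user and obtains $11$, while the maximum is $30$.

### 4.2 Performance Analysis

*Computational Complexity:* For $m=1$, the exact rule in Lemma 1 is an assignment problem. Given the weights, the Hungarian method solves it in $O(UH\min\{U,H\})$ time (see [12]). This is within the $O(U^2H)$ bound given for PUARA in [1].

*Throughput and Backlog:* For a horizon $T\ge1$, write

$$
\phi_T=\frac1T\sum_{t<T}\mathbb E\,\phi(\mu(t)),\qquad q_T=\frac1T\sum_{t<T}\mathbb E\,Q(t).
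$$

**Theorem 1.** *In the i.i.d. model of Section 3, let $V>0$ and $\beta\in(0,1]$. Every $\beta$-approximate scheduler satisfies the following for every $T\ge1$.*

*(a) If $\mathcal P_\beta$ is feasible, then*

$$
\phi_T\ \ge\ \phi_\beta^{\rm opt}-\frac{\mathcal K}{V}.
\tag{7}
$$

*(b) Suppose that some policy has a mean rate vector $r$ with $\beta r\ge\lambda+\beta\theta\mathbf 1$, where $\theta>0$. Put $\phi_\theta=\phi(\beta r)$. Then*

$$
\mathbf 1\cdot q_T\ \le\ \frac{\mathcal K+V(\phi^{\max}-\phi_\theta)}{\beta\theta}.
\tag{8}
$$

Appendix B gives the proof. Letting $T\to\infty$ yields the long-run bounds and the $[O(1/V),O(V)]$ tradeoff.

**Remark 2:** For $\beta=1$, (7) and (8) are the inequalities (1). Hence the exact rule satisfies (1) with unscaled slack, and without losing the factor $1/2$. For $\beta<1$, Theorem 1 differs from the printed statement in two places.

- Lemma 4 of [1] asserts that $\phi^{\rm opt}_\beta=\beta\phi^{\rm opt}$. This overlooks that scaling the service may destroy stability. When some optimal policy does remain stable after scaling, (7) gives the printed throughput bound.
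- Appendix G of [1] assumes slack before scaling. Appendix I of [1] uses the slack and the throughput after scaling, as in (b).

Also, [1] writes the slack per user but applies it per queue. The per-queue form is needed even for $\beta=1$, since a requested type might be cached nowhere.

**Remark 3:** No larger benchmark follows from (5) alone. The scheduler that offers $\beta$ times the rates of the exact rule satisfies (5). If it is stable, then it defines a feasible point of $\mathcal P_\beta$, so its throughput is at most $\phi_\beta^{\rm opt}$.

## 5 A Counterexample to the Uncorrected Bounds

### 5.1 Basic Settings

Take $U=H=4$, $F=2$ and $M=N=1$. The two values of $m$ then coincide, as do the two weights in (6), so Algorithm 1 is PUARA.

For each type $f$, two APs $a_f$ and $b_f$ cache that type. Fix positive type probabilities $p_1,p_2$, for instance a Zipf law. In every slot, users 1 and 2 each request $15$ units of one type, which is $f$ with probability $p_f$. Users 3 and 4 request nothing.

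In each slot, independently of everything else, draw a type $k$ with probability $p_k$ and a uniformly random ordering $(i,j)$ of users 1 and 2. For a constant $L\ge32$, the link rates are as follows.

| | user $i$ | user $j$ | user 3 | user 4 |
|---|---|---|---|---|
| AP $a_k$ | 24 | 16 | $L$ | $L$ |
| AP $b_k$ | 16 | 0 | 0 | 0 |
| other two APs | 0 | 0 | 0 | 0 |

### 5.2 Performance of PUARA

**Theorem 2.** *In this network, a stationary randomized policy is stable, has slack $\theta=\frac12\min_fp_f$ in every queue, and has throughput $31+L/32$. Nevertheless, for every $V>0$ and every tie-breaking rule, PUARA satisfies*

$$
\sum_{u,f}\mathbb EQ_{uf}(t)\ge2t\quad\text{for all }t,
\qquad
\limsup_{T\to\infty}\phi_T\le28 .
$$

Appendix C gives the proof and checks that the example fits the physical model of [1].

The backlog bound in (1) therefore fails for every $V$. For $L=1024$ we have $\phi^{\rm opt}/2\ge31.5$, so the throughput bound fails whenever $V>2\mathcal K/7$. Since $L$ is arbitrary, no smaller positive constant in place of $1/2$ repairs (1).

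## 6 Conclusions

For bounded i.i.d. inputs, the throughput and backlog bounds follow from squaring the queue recursion and comparing the scheduler directly with a competitor. For a $\beta$-approximate scheduler, the competitor must meet the demand with its rates scaled by $\beta$. Without this requirement both bounds can fail for PUARA. Exact matching has $\beta=1$ and needs no scaling.

## Appendix A: Proof of Lemma 1

Given any action, put $y_{uh}=\sum_fx_{uhf}$. Its rate vector $\mu'$ satisfies $W\cdot\mu'\le\sum_{u,h}w_{uh}y_{uh}$. On the other hand, step 3 makes $W\cdot\mu$ equal to the total $w$-weight of the accepted links.

Run the greedy rule with any weights $c_{uh}\ge0$, and let $G$ be the total accepted weight. Let $\alpha_u$ and $\gamma_h$ be the total accepted weights at user $u$ and at AP $h$. Every link satisfies

$$
c_{uh}\le\alpha_u+\gamma_h/m .
$$

Indeed, either the link was accepted, or its user already had a link at least as heavy, or its AP already had $m$ such links. By (2),

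$$
\sum_{u,h}c_{uh}y_{uh}\le\sum_u\alpha_u+\sum_h\gamma_h=2G .
$$

Taking $c=w$ proves part 1. Taking $c=\mathcal M$ and using $w\le\mathcal M\le Nw$ proves part 2.

For part 3 with $m=M$, the sum $\sum w_{uh}y_{uh}$ is at most the weight of the action's own association. With $m=1$, keep only the heaviest associated link at each AP. These links form a matching of weight at least $\sum w_{uh}y_{uh}$. ∎

## Appendix B: Proof of Theorem 1

Fix $T$ and write $q=q_T$. All expectations are finite, since $Q_{uf}(t)\le tA_{\max}$. We bound the time average of $\mathbb E[W(t)\cdot\mu(t)]$ from both sides.

*From above.* For nonnegative numbers, $([Q-\mu]^++A)^2\le(Q-\mu)^2+A^2+2QA$. Also $\|\mu(t)\|^2+\|A(t)\|^2\le2\mathcal K$. Hence

$$
\tfrac12\|Q(t+1)\|^2-\tfrac12\|Q(t)\|^2\le\mathcal K+Q(t)\cdot\big(A(t)-\mu(t)\big).
$$

The left sides sum over $t<T$ to $\frac12\|Q(T)\|^2\ge0$, and $A(t)$ is independent of $Q(t)$. Therefore

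$$
\frac1T\sum_{t<T}\mathbb E[Q(t)\cdot\mu(t)]\le\mathcal K+q\cdot\lambda .
\tag{9}
$$

*From below.* Let $r$ be a mean rate vector of any policy $\mu'$. For a fixed vector $z$ and every slot $s$, we have $z\cdot\mu'(s)\le\psi(z,C(s))$. Since $C(s)$ has the same law as $C(t)$, averaging gives $z\cdot r\le\mathbb E\psi(z,C(t))$. As $W(t)$ is independent of $C(t)$, we may condition on $W(t)=z$. Then (5) gives

$$
\mathbb E[W(t)\cdot\mu(t)]\ \ge\ \beta\,\mathbb E[W(t)]\cdot r .
\tag{10}
$$

Average (10) over $t<T$, substitute $W=V\mathbf 1+Q$, and apply (9):

$$
\boxed{\,V\phi_T+\mathcal K\ \ge\ V\phi(\beta r)+q\cdot(\beta r-\lambda).\,}
\tag{11}
$$

*Part (b).* The last term of (11) is at least $\beta\theta\,\mathbf 1\cdot q$, and $\phi_T\le\phi^{\max}$. This gives (8).

*Part (a).* Take any policy feasible for $\mathcal P_\beta$, with mean rate vectors $r_n$ and with queues $Q'$ served at the scaled rates. A backlog is at least the total arrivals minus the total offered service, so

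$$
\beta r_n-\lambda\ \ge\ -\,\mathbb EQ'(n)/n .
$$

By stability, $\mathbb EQ'(n)$ is bounded along some sequence $n\to\infty$. Apply (11) with $r=r_n$ along this sequence. Since $q\ge0$ is fixed, we obtain $V\phi_T+\mathcal K\ge V\liminf_n\phi(\beta r_n)$. The supremum over feasible policies gives (7). ∎

## Appendix C: Proof of Theorem 2

*The stationary policy.* With probability $31/32$, use the links $(i,b_k)$ and $(j,a_k)$. Otherwise give $a_k$ to user 3 or user 4, with equal probability.

For users 1 and 2, the queue of type $f$ has mean service $15.5p_f$ and mean arrivals $15p_f$. For users 3 and 4, it has mean service $Lp_f/64\ge p_f/2$ and no arrivals. This gives the stated slack and throughput.

Inequality (9) holds for every scheduler, and here $\mu(t)$ is independent of $Q(t)$. It therefore gives $\theta\,\mathbf 1\cdot q_T\le\mathcal K$, so the policy is stable.

*Backlog of PUARA.* Put $\sigma_f=\mu_{1f}+\mu_{2f}$ and $Z_f=Q_{1f}+Q_{2f}$. We have $\sigma_f=0$ for $f\ne k$, and always $\sigma_k\le32$.

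Suppose that $Q_{ik}\ge Q_{jk}$. Then $(i,a_k)$ is strictly heavier than every other link of users 1 and 2. Either it is accepted, or $a_k$ has already been given to user 3 or 4. In both cases user $j$ receives nothing, so $\sigma_k\le24$.

Given the past and $k$, the event $Q_{ik}\ge Q_{jk}$ has probability at least $1/2$. Hence

$$
\mathbb E[\sigma_f(t)\mid\text{past}]\le28p_f .
\tag{12}
$$

Now $Z_f(t)\ge\sum_{s<t}\big(A_{1f}(s)+A_{2f}(s)-\sigma_f(s)\big)$. Each summand is bounded and has conditional mean at least $30p_f-28p_f=2p_f$. Thus $Z_f(t)$ is at least $2p_ft$ plus a mean-zero martingale with bounded increments. Taking expectations and summing over $f$ proves the backlog claim. The martingale has variance $O(t)$, so Chebyshev's inequality also gives $Z_f(t)\to\infty$ in probability.

*Throughput of PUARA.* Users 3 and 4 have empty queues, so their links weigh at most $LV$. The heaviest link of users 1 and 2 goes to $a_k$ and weighs at least $8Z_k$. If $8\min_fZ_f(t)>LV$, that link is accepted first, and users 3 and 4 receive nothing. Their expected rates therefore tend to zero. Together with (12), this gives $\limsup_T\phi_T\le28$. ∎

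*Consistency with the model of [1].* Since $U=H$, each association above extends to a perfect matching by links of rate zero. The bandwidth constraint [1, Eq. (7)] can thus be met with equality.

The rates also arise from the fading formula [1, Eq. (4)]. Use equal powers and bandwidths, and give gain zero to the links of rate zero. Give user $i$ gain $1$ to $a_k$ and gain $g$ to $b_k$. As $g$ runs from $0$ to $1$, the ratio of its two rates runs continuously from $0$ to $1$. Choose $g$ to make the ratio $2/3$, and the bandwidth to make the rates $24$ and $16$. Every other user hears a single AP, so a suitable gain gives it any prescribed positive rate.
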